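# Worst-case rates in fixed dimension for an outer approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outer approximation scheme of Burachik and Lopes for variational inequalities in $\mathbb R^n$, $n\ge3$, with convex semi-infinite constraints. We assume Slater's condition, exactly solved subproblems, and a strongly monotone, maximal monotone operator with full domain. For subdifferentials, the error after $k$ iterations is $O(k^{-1/(2\alpha_n)})$, where $\alpha_n=1-2^{1-n/2}$ for even $n$ and $\alpha_n=1-3\cdot2^{-(n+1)/2}$ for odd $n$. This cannot be improved, even for the projection of a point. For general operators the bound holds with $(n-2)/4$ in place of $\alpha_n$, so the two worst cases agree for $n=3,4$. They differ for every $n\ge5$. We construct affine operators whose exponent exceeds $\alpha_n$, and is at least of order $n^{1/3}/\log n$ for large $n$. The constraints in all our examples are maxima of two affine functions.

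**Mathematical subject classification:** 47H05, 90C34, 47J20, 52A27.

**Key words:** outer approximation algorithm, semi-infinite programs, strongly monotone operators, rate of convergence, lower bounds.

## 1 Introduction

Given a maximal monotone operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ and a nonempty closed convex set $\Omega$, the problem $VIP(T,\Omega)$ asks for $x^*\in\Omega$ and $u^*\in T(x^*)$ such that
$$\langle u^*,x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{1.1}$$
For $T=\partial f$ this is the minimization of $f$ over $\Omega$. For $T(x)=x-x_0$ it is the projection of $x_0$ onto $\Omega$. Our feasible sets have the form
$$\Omega=\{x\mid G(x)\le0\},\qquad G(x):=\max_{y\in Y}g(x,y),\tag{1.2}$$
where

$(G_1)$ $Y$ is a compact subset of a Euclidean space;

$(G_2)$ $g(\cdot,y)$ is convex for every $y\in Y$;

$(G_3)$ $g:\mathbb R^n\times Y\to\mathbb R$ is continuous.

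The method of Blankenship and Falk [4] solves the problem with finitely many constraints, adds a most violated one, and repeats. Burachik and Lopes [5] carried it over from optimization to (1.1) and studied the optimality of its accumulation points. Projection is their first example, and they remark that the whole sequence converges when the solution is unique. They give no rate.

Let $N(\varepsilon)$ be the number of iterates $x^k$ with $G(x^k)>\varepsilon$. For bounded iterates, a packing argument gives $N(\varepsilon)=O(\varepsilon^{-n})$; see Mutapcic and Boyd [10]. For strongly convex objectives, the best bounds we know of do not depend on $n$. Oustry and Cerulli [11] obtain the rate $O(1/k)$ for the objective error and the smallest violation, with constraints linear in $x$. Pang [12] proves $\|x^k-x^*\|=O(k^{-1/2})$ for a related method with convex constraints, under a linear error bound. He also gives a lower bound in which the dimension and the number of constraints are large. For smooth, regular problems, Seidel and Küfer [15] exhibit an example with only linear convergence and propose a quadratically convergent modification.

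We ask what rate can be guaranteed in a fixed dimension, and whether passing from optimization to variational inequalities costs anything. Let $n\ge3$. Assume Slater's condition, exactly solved subproblems, and that $T$ is strongly monotone with full domain. Define
$$\alpha_n:=\begin{cases}1-2^{1-n/2}&n\text{ even},\\ 1-3\cdot2^{-(n+1)/2}&n\text{ odd}.\end{cases}\tag{1.3}$$
We prove the following.

1. If $T=\partial f$, then $N(\varepsilon)=O(\varepsilon^{-\alpha_n})$ and $\|x^k-x^*\|=O(k^{-1/(2\alpha_n)})$ (Theorem 3.3). No factor tending to zero can be inserted in the latter bound, even for projection (Theorem 4.4).
2. For general $T$, both bounds hold with $(n-2)/4$ in place of $\alpha_n$ (Theorem 3.3). These two numbers coincide for $n=3,4$.
3. For every $n\ge5$, some affine $T$ requires an exponent of at least $\alpha_n+\alpha_{n-2}/34$. For large $n$, some affine $T$ requires at least $c\,n^{1/3}/\log n$, whereas $\alpha_n<1$ for all $n$ (Theorem 4.6).

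The first sharp rates for optimization are as follows.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\alpha_n$ | $1/4$ | $1/2$ | $5/8$ | $3/4$ | $13/16$ | $7/8$ |
| error | $k^{-2}$ | $k^{-1}$ | $k^{-4/5}$ | $k^{-2/3}$ | $k^{-8/13}$ | $k^{-4/7}$ |

Two facts govern the rate. Iterates of comparable violation are nearly in convex position, and the growth of a strongly convex objective bounds their quadratic variation. A skew-symmetric part in $T$ removes the second restriction.

Our packing estimate belongs to the line of work begun by Dudley [6]. It pairs regions of a convex body with polar regions, an idea used by Arya, Arya, da Fonseca and Mount [2], and adds them by Minty's map [9]. Ordered convex separation appears in [3]. The curves of Section 4.3 are Weierstrass-type versions of vertical curves in Heisenberg groups, which Antonelli and Young [1] showed can have dimension greater than two. We use no result from these five papers.

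Section 2 contains the preliminaries, including the packing estimate. Section 3 states the algorithm and proves the upper bounds. Section 4 is devoted to the examples.

## 2 Theoretical preliminaries

We write $B$ for the closed unit ball and $A^\circ$ for the polar of a set $A$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Strongly monotone operators

The operator $T$ is *strongly monotone* with modulus $\mu>0$ if $\langle u-u',x-x'\rangle\ge\mu\|x-x'\|^2$ whenever $u\in T(x)$ and $u'\in T(x')$. Suppose that $T$ is also maximal monotone with domain $\mathbb R^n$. Then $T$ is bounded on bounded sets, and its variational inequality has exactly one solution on each nonempty closed convex set [13, Chapter 12]. If moreover $T=\partial f$, then
$$f(x')\ge f(x)+\langle u,x'-x\rangle+\tfrac\mu2\|x'-x\|^2\quad\forall u\in T(x).\tag{2.1}$$

### 2.2 A packing estimate

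Fix $d\ge1$ and $K\ge1$, and put $D=d+1$. Constants in this subsection depend only on $d$ and $K$.

**Definition 2.1.** Let $R\ge1$. A sequence $(w_k,a_k)_{k=1}^N$ in $\mathbb R^D\times\mathbb R^D$ is *$R$-separated* if $\frac12\le\|a_k\|\le1$, $\|w_k-w_l\|\le R$, and
$$\langle a_k,w_k-w_l\rangle\ge1\ \text{ for }k<l,\qquad\langle a_k,w_k-w_l\rangle\ge-K\ \text{ for all }k,l.\tag{2.2}$$

Given such a sequence, set $W=\operatorname{conv}\{w_1,\dots,w_N\}+B$ and $V_k=(W-w_k)^\circ$. Then $V_k\subset B$, and $a_k\in(K+1)V_k$ by (2.2). John's theorem [8] provides a point $c_k$ and an ellipsoid $E_k$ centered at $0$ with $c_k+E_k\subset V_k\subset c_k+DE_k$. Since $0\in V_k$, we get
$$c_k+E_k\subset V_k\subset2DE_k,\qquad \tfrac1{2D}E_k^\circ\subset W-w_k.\tag{2.3}$$

Let $1/s_{k,0}\ge\dots\ge1/s_{k,d}$ be the semi-axes of $E_k$. We have $s_{k,i}\ge1$, because $E_k\subset B$. We also have $s_{k,0}\le4D(K+1)$, because $a_k\in2D(K+1)E_k$. For $s,\sigma\ge1$ define
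$$\varphi(s,\sigma):=\max\{1/s,\ \min\{s/\sigma,1\}\},\qquad P_k(\sigma):=\prod_{i=1}^d\varphi(s_{k,i},\sigma).$$

**Lemma 2.2.** *If $\sigma\ge1$ and $\{w_k\mid k\in J\}$ has diameter at most $\sigma$, then $\sum_{k\in J}P_k(\sigma)\le C$.*

**Proof.** For $k\in J$ let
$$U_k=w_k+\tfrac1{4D}(E_k^\circ\cap\sigma B),\qquad Q_k=\tfrac1\sigma U_k+c_k+\tfrac12E_k.$$
All the sets $Q_k$ lie in one ball of radius $3$. Each is convex and contains, along the $i$-th axis of $E_k$, the segment with center $w_k/\sigma+c_k$ and half-length $\varphi(s_{k,i},\sigma)/(4D)$. Since $\varphi(s_{k,0},\sigma)\ge c$, it follows that $\operatorname{vol}Q_k\ge cP_k(\sigma)$. So it suffices to show that no point lies in more than $C$ of these sets.

Put $F(w,a)=\max_{w'\in W}\langle a,w'-w\rangle$. This function is affine in $w$ and nonnegative for $w\in W$. For $a\in V_k$ we have $F(w_k,a)\le1$, and so (2.3) gives $F\le3/2$ on $U_k\times V_k$.

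Suppose that $Q_k$ meets $Q_l$. Then $w/\sigma+a=w'/\sigma+a'$ for some $w\in U_k$, $a\in c_k+\frac12E_k$, $w'\in U_l$ and $a'\in c_l+\frac12E_l$. Hence $\langle a-a',w-w'\rangle\le0$, and
$$F(w',a)+F(w,a')=F(w,a)+F(w',a')+\langle a-a',w-w'\rangle\le3.$$
By (2.3), $w\in W$, and $w'$ is the midpoint of $w_l$ and a point of $W$. Thus $F(w_l,a)\le6$, and
$$\langle a,w_k-w_l\rangle=F(w_l,a)-F(w_k,a)\le6.$$

Let $m=\max_{b\in E_k}\langle b,w_k-w_l\rangle$. From $c_k+E_k\subset V_k$ and $w_l\in W$ we obtain $\langle c_k,w_k-w_l\rangle\ge m-1$. Therefore $6\ge m-1-m/2$, that is, $m\le14$. We conclude that
$$|\langle a_k,w_k-w_l\rangle|\le K':=28D(K+1).\tag{2.4}$$

Now let $J'$ be a set of indices whose $Q_k$ have a common point, and fix $l_0\in J'$. The vectors
$$z_l=\big(\langle a_k,w_l-w_{l_0}\rangle\big)_{k\in J'},\qquad l\in J',$$
lie in a subspace of dimension at most $D$. In the maximum norm they are bounded by $2K'$, by (2.4). They are at mutual distance at least $1$, by (2.2). Comparing volumes in that subspace gives $|J'|\le(4K'+1)^D$. □

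**Proposition 2.3.** *Let $(w_k,a_k)_{k=1}^N$ be $R$-separated.*

(a) *We have $N\le CR^{d/2}$.*

(b) *Suppose that there are numbers $\tau_k$, lying in an interval of length $R^2$, with $\|w_l-w_k\|^2\le\tau_l-\tau_k$ for $k<l$. Then $N\le CR^{2\alpha_{d+2}}$.*

**Proof.** Since $\varphi(s,R)\ge R^{-1/2}$ for all $s\ge1$, part (a) follows from Lemma 2.2 with $\sigma=R$.

For (b), let $1\le\sigma\le R$. Cut the interval into at most $2R^2/\sigma^2$ pieces of length at most $\sigma^2$. Applying Lemma 2.2 to each piece, we get
$$\sum_{k=1}^NP_k(\sigma)\le CR^2/\sigma^2.\tag{2.5}$$

Put $p=\lceil d/2\rceil$ and $\sigma_j=R^{2^{-j}}$. Take the weights $m_0=1$ and $m_j=2^{j-1}$ for $1\le j<p$, whose sum is $2^{p-1}$. We claim that
$$\prod_{j=0}^{p-1}\varphi(s,\sigma_j)^{m_j}\ge R^{-1/2}\quad\forall s\ge1.\tag{2.6}$$
There are four cases.

- If $s\ge\sigma_0$, the product is $1$.
- If $\sigma_1\le s\le\sigma_0$, it is at least $s/R\ge R^{-1/2}$.
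- If $\sigma_{j+1}\le s\le\sigma_j$ with $1\le j<p$, it is at least $s^{-(m_0+\dots+m_{j-1})}(s/\sigma_j)^{m_j}=\sigma_j^{-m_j}=R^{-1/2}$.
- If $s\le\sigma_p$, it is at least $s^{-2^{p-1}}\ge R^{-1/2}$.

Note that $\prod_j\sigma_j^{2m_j}=R^{p+1}$. By (2.6), Hölder's inequality and (2.5),
$$NR^{-d/2^p}\le\sum_k\prod_jP_k(\sigma_j)^{m_j/2^{p-1}}\le CR^{2-(p+1)/2^{p-1}}.$$
This proves (b), because $1-(p+1-d/2)2^{-p}=\alpha_{d+2}$. □

### 2.3 Assumptions

From now on $n\ge3$ and $(G_1)$–$(G_3)$ hold. We use the following hypotheses.

$(H_1)$ There is $\hat x$ with $G(\hat x)<0$.

$(H_2)$ $T$ is maximal monotone with domain $\mathbb R^n$, and strongly monotone with modulus $\mu$.

$(H_3)$ $T=\partial f$ for a convex function $f:\mathbb R^n\to\mathbb R$.

Under $(H_1)$ and $(H_2)$ the solution $x^*$ is unique, and $T$ is paramonotone and pseudomonotone. The assumptions of [5] are therefore satisfied.

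## 3 Outer approximation algorithm

We consider the scheme of [5] with zero tolerances. Write $\Omega^k=\{x\mid g(x,y)\le0\ \forall y\in Y^k\}$.

**Outer Approximation Scheme (OAS)**

**Step 0.** Choose a finite nonempty set $Y^1\subset Y$ and put $k=1$.

**Step 1.** Compute the solution $x^k$ of $VIP(T,\Omega^k)$, with associated $u^k\in T(x^k)$.

**Step 2.** Compute $y^{k+1}\in Y$ with $g(x^k,y^{k+1})=G_k:=G(x^k)$.

**Step 3.** If $G_k\le0$, stop. Otherwise put $Y^{k+1}=Y^k\cup\{y^{k+1}\}$, increase $k$ by one, and go to Step 1.

**Remark 3.1.** If the scheme stops, then $x^k=x^*$. The upper bounds below remain valid, with other constants, if Step 2 only achieves a fixed positive fraction of $G_k$.

**Lemma 3.2.** *Assume $(H_1)$ and $(H_2)$. The iterates are bounded, and there is $C_0\ge1$ such that the following hold whenever $G_k>0$ and $l\ge k$.*

(a) *$\operatorname{dist}(x^k,\Omega)\le C_0G_k$, $\ 0\le\langle u^*,x^*-x^k\rangle\le C_0G_k$, and $\|x^l-x^*\|^2\le C_0G_k$.*

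(b) *There is $b^k$ with $\|b^k\|\le C_0$ and $\langle b^k,x^k-x\rangle\ge G_k$ for all $x\in\Omega^{k+1}$.*

(c) *Under $(H_3)$, $\ 0\le f(x^*)-f(x^k)\le C_0G_k$ and $f(x^l)-f(x^k)\ge\frac\mu2\|x^l-x^k\|^2$.*

**Proof.** As $x^*\in\Omega^k$, strong monotonicity and (1.1) give
$$\mu\|x^k-x^*\|^2\le\langle u^*,x^*-x^k\rangle\le\|u^*\|\operatorname{dist}(x^k,\Omega).\tag{3.1}$$
So $\{x^k\}$ is bounded, and hence so is $\{u^k\}$. By convexity, $x^k+t(\hat x-x^k)\in\Omega$ for $t=G_k/(G_k-G(\hat x))$. This bounds $\operatorname{dist}(x^k,\Omega)$ by a multiple of $G_k$. Since $x^l\in\Omega^k$ and $\Omega\subset\Omega^l$,
$$\mu\|x^l-x^k\|^2\le\langle u^l,x^l-x^k\rangle\le\|u^l\|\operatorname{dist}(x^k,\Omega).$$
Together with (3.1), this proves (a).

For (b), take a subgradient $b^k$ of $g(\cdot,y^{k+1})$ at $x^k$. These subgradients are bounded by $(G_1)$–$(G_3)$. Part (c) follows from (2.1), applied at $x^k$ and at $x^*$, and from (a). □

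**Theorem 3.3.** *Assume $(H_1)$ and $(H_2)$. Put $a=\alpha_n$ if $(H_3)$ holds, and $a=(n-2)/4$ otherwise. There is a constant $C$, depending on the data, such that (OAS) satisfies*
$$N(\varepsilon)\le C\varepsilon^{-a}\quad\forall\varepsilon>0,\qquad\|x^k-x^*\|\le Ck^{-1/(2a)}\quad\forall k.$$

**Proof.** If $u^*=0$, then $x^1=x^*$ by (3.1). Otherwise let $e=u^*/\|u^*\|$, and let $\pi$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{d+1}$, where $d=n-2$.

Consider any finite set $I$ of indices with $\varepsilon<G_k\le2\varepsilon$. For $k,l\in I$, Lemma 3.2 gives
$$\langle b^k,x^k-x^l\rangle\ge\varepsilon\ \text{ if }k<l,\qquad\langle b^k,x^k-x^l\rangle\ge-2C_0^2\varepsilon\ \text{ always}.$$
The second inequality holds because $x^l$ is within $2C_0\varepsilon$ of $\Omega$.

By Lemma 3.2(a), $I$ splits into a bounded number of classes, on each of which $\langle e,x^k\rangle$ varies by at most $\varepsilon/(2C_0)$. Within one class, with $K=4C_0^2+1$,
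$$\langle\pi b^k,x^k-x^l\rangle\ge\varepsilon/2\ \text{ if }k<l,\qquad\langle\pi b^k,x^k-x^l\rangle\ge-K\varepsilon/2\ \text{ always}.\tag{3.2}$$
Discard the last index of the class. Then $\pi b^k\ne0$ for all remaining indices. For $\nu=2^{-i}C_0$, $i\ge0$, let $I_\nu$ consist of those with $\nu/2<\|\pi b^k\|\le\nu$, and put
$$a_k=\pi b^k/\nu,\qquad w_k=2\nu\,\pi x^k/\varepsilon\qquad(k\in I_\nu).$$

We have $\|x^k-x^*\|^2\le2C_0\varepsilon$ on $I$. Hence, for a suitable constant $C_1$, the points $w_k$ have diameter at most $R_\nu:=C_1\nu\varepsilon^{-1/2}$. If $I_\nu\neq\emptyset$, then (3.2), applied with the discarded index as $l$, shows that $R_\nu\ge1$. Thus $(w_k,a_k)_{k\in I_\nu}$ is $R_\nu$-separated.

Under $(H_3)$, Lemma 3.2(c) shows that $\tau_k=8\nu^2f(x^k)/(\mu\varepsilon^2)$ satisfies the hypothesis of Proposition 2.3(b), after enlarging $C_1$. In both cases, then, $|I_\nu|\le CR_\nu^{2a}$. Summing the geometric series in $\nu$, we get $|I|\le C(1+\varepsilon^{-a})$.

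As $\{G_k\}$ is bounded above, this gives $|I|\le C\varepsilon^{-a}$. Summation over the levels $2^j\varepsilon$, $j\ge0$, proves the bound on $N(\varepsilon)$. It follows that for each $k$ some $j\le k$ has $G_j\le Ck^{-1/a}$. Lemma 3.2(a) and Remark 3.1 now give the bound on $\|x^k-x^*\|$. □

## 4 Lower bounds

Let $a>0$, and let $T$ satisfy $(H_2)$. We call $T$ *$a$-slow* if, for every sequence of positive numbers $\delta_k\to0$, there are $Y$, $g$ and $Y^1$ with the following properties.

- Conditions $(G_1)$–$(G_3)$ and $(H_1)$ hold, and each $g(\cdot,y)$ is a maximum of at most two affine functions.
- (OAS) never stops, and Steps 1 and 2 determine $x^k$ and $y^{k+1}$ uniquely.
- For infinitely many $k$,
$$\|x^k-x^*\|\ge\delta_kk^{-1/(2a)},\qquad\min_{j\le k}G_j\ge\delta_kk^{-1/a}.\tag{4.1}$$

For such an operator, neither bound of Theorem 3.3 holds in general with an exponent smaller than $a$.

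### 4.1 From chains to problems

**Definition 4.1.** Let $S$ be a skew-symmetric $d\times d$ matrix, and let $K,R\ge1$ and $\theta\ge0$. An *$(R,\theta)$-chain* for $(S,K)$ consists of points $v_1,\dots,v_N\in\mathbb R^d$, numbers $\tau_1,\dots,\tau_N$ and a symmetric positive semidefinite matrix $\Lambda$, such that

$(C_1)$ $\|v_k\|,\ \|\Lambda v_k\|,\ |\tau_k|\le K$ for all $k$;

$(C_2)$ $\langle\Lambda(v_l-v_k),v_l-v_k\rangle\ge1/R$ for $k<l$;

$(C_3)$ $\tau_l-\tau_k+\langle Sv_k,v_l\rangle\ge(\|v_l-v_k\|^2+\theta^2)/K$ for $k<l$.

We say that $S$ *realizes* $a$ in $\mathbb R^d$ if, for some $K$ and every $R\ge1$, there is an $(R,0)$-chain for $(S,K)$ of length $N\ge R^{2a}/K$.

**Proposition 4.2.** *If $S$ realizes $a>0$ in $\mathbb R^{n-2}$, then*
$$T(x)=x+e_n+\kappa\,(S\oplus0\oplus0)x$$
*is $a$-slow for some $\kappa>0$. Here $e_n$ is the last coordinate vector.*

**Proof.** We lift a chain to a paraboloid, turn it into a block of iterates, and then concatenate blocks.

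*Lifting.* Given a chain, put
$$w_k=(v_k,\,1-\langle\Lambda v_k,v_k\rangle),\qquad a_k=(2\Lambda v_k,\,1).$$
Then $\langle a_k,w_k-w_l\rangle=\langle\Lambda(v_l-v_k),v_l-v_k\rangle$ and $\|w_l-w_k\|^2\le5K^2\|v_l-v_k\|^2$. Take $\kappa=5K^3$, and replace $\tau_k$ by $\kappa\tau_k$ and $S$ by $\kappa(S\oplus0)$. After enlarging $K$, independently of $R$, we have $\|w_k\|,\|a_k\|,|\tau_k|\le K$ and
$$\langle a_k,w_k-w_l\rangle\ge1/R\quad(l\ne k),\qquad\langle a_k,w_k\rangle\ge1,\tag{4.2}$$
$$\tau_l-\tau_k+\langle Sw_k,w_l\rangle\ge\|w_l-w_k\|^2\quad(k<l).\tag{4.3}$$
In the coordinates $x=(w,z)\in\mathbb R^{n-1}\times\mathbb R$, the operator is $T(x)=(w+Sw,\,1+z)$.

*One block.* For a small $\eta>0$ put $r=\eta/R$, and define
$$x_k=(rw_k,z_k),\qquad z_k=r^2\big(\tau_k-\tfrac12\|w_k\|^2-K^2-K-1\big),$$
$$h_k(x)=\langle T(x_k),x_k-x\rangle.$$
There is $K_1$, independent of $R$ and of $\eta\le1$, with $|z_k|\le K_1r^2/2$ and $|h_l(x_k)|\le K_1r^2$ for all $k,l$.

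By (4.2), $\|w_l-w_k\|\ge1/(KR)$ for $l\neq k$. So for $k<l$, a direct expansion and (4.3) give
$$\begin{aligned}-h_k(x_l)&=r^2\big(\tau_l-\tau_k+\langle Sw_k,w_l\rangle-\tfrac12\|w_l-w_k\|^2\big)+z_k(z_l-z_k)\\&\ge\frac{r^2}{2R^2}\Big(\frac1{K^2}-K_1^2\eta^2\Big).\end{aligned}$$
Also $h_k(0)=r^2\|w_k\|^2+z_k+z_k^2\le-r^2+K_1^2r^4$. Hence, for $\eta$ small independently of $R$,
$$h_k(x_l)\le0\quad(l\ge k),\qquad h_k(0)<0.\tag{4.4}$$

Next define
$$\ell_k(x)=4K_1\eta\langle a_k,w-rw_k\rangle-(z-z_k)+2K_1r^2.$$
By (4.2) and $\eta r/R=r^2$,
$$\ell_k(x_k)=2K_1r^2,\qquad\ell_k(x_l)<0\quad(l\ne k),\qquad\ell_k(0)<0.\tag{4.5}$$
As $\eta\to0$, the points $x_k$ tend to $0$, and the coefficients of the affine functions $h_k$ and $\ell_k$ tend to those of $-z$. Both limits are uniform in $R$ and $k$.

*Concatenation.* We construct blocks $p=1,2,\dots$, choosing first $\eta_p$ and then $R_p$. Take $\eta_p\le1/p$, with $\eta_p\le r_{p-1}$ if $p>1$, and so small that (4.4) and the following hold for every choice of $R_p$.

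(i) The gradients of the new affine functions are within $1/4$ of $-e_n$.

(ii) All earlier affine functions are negative at all new points.

(iii) At each point of an earlier block $q$, all new affine functions are at most $K_1r_q^2$.

Condition (ii) can be met because the earlier functions are negative at $0$. Condition (iii) can be met because $-z\le K_1r_q^2/2$ at the points concerned.

Number all points and functions consecutively, and put
$$g_0=h_1,\qquad g_k=\max\{\ell_k,h_{k+1}\}\ \ (k\ge1),\qquad g_\infty(x)=-z.$$
Let $Y=\{0\}\cup\{1/(k+1)\mid k\ge0\}$, with $g(\cdot,1/(k+1))=g_k$ and $g(\cdot,0)=g_\infty$. Let $Y^1=\{1\}$.

Conditions $(G_1)$–$(G_3)$ hold, since $g_k\to g_\infty$ uniformly on bounded sets. All the affine functions are nonpositive at $0$, so (i) gives $G(e_n)\le-3/4$. Since $0\in\Omega\subset\{z\ge0\}$ and $T(0)=e_n$, the solution is $x^*=0$.

Suppose inductively that $\Omega^k$ is defined by $g_0,\dots,g_{k-1}$. By (4.4), (4.5) and (ii),
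$$x_k\in\Omega^k\subset\{h_k\le0\},$$
so $x^k=x_k$. Let $p$ be the block of $x_k$. Then $g_k(x_k)=2K_1r_p^2$, while every other constraint is at most $K_1r_p^2$ at $x_k$. Step 2 must therefore select $g_k$, and the induction continues.

Finally, let $k$ be the last index of block $p$. Then $k\ge R_p^{2a}/K$, and so $r_p\ge\eta_p(Kk)^{-1/(2a)}$. By (4.2), $\|x^k\|\ge r_p/K$. As the $r_p$ are nonincreasing, $G_j\ge2K_1r_p^2$ for all $j\le k$. Since $\eta_p$ is fixed before $R_p$ and $\delta_k\to0$, taking $R_p$ large enough ensures (4.1). □

### 4.2 The projection problem

**Lemma 4.3.** *Let $0<t<1$. Suppose that for every $R\ge1$ there is an $(R,R^{-t})$-chain for $(S,K)$ in $\mathbb R^2$ of length at least $R/K$. If the zero matrix realizes $a$ in $\mathbb R^d$, then $S\oplus0$ realizes $\frac12+(1-t)a$ in $\mathbb R^{d+2}$.*

**Proof.** We may use the same $K$ in both hypotheses. Put $\theta=R^{-t}$. Take an $(R,\theta)$-chain $(v_k,\tau_k,\Lambda)$ in $\mathbb R^2$ and a $(\theta R,0)$-chain $(v'_i,\tau'_i,\Lambda')$ in $\mathbb R^d$, of the stated lengths. Order the pairs $(k,i)$ lexicographically, and use the points, numbers and matrix
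$$(v_k,\theta v_i'),\qquad\tau_k+\frac{\theta^2\tau_i'}{4K^2},\qquad\Lambda\oplus\theta^{-1}\Lambda'.$$
Conditions $(C_1)$, with a larger constant, and $(C_2)$ are immediate.

For pairs $(k,i)$ and $(l,j)$ with $k<l$, the left side of $(C_3)$ is at least $\|v_l-v_k\|^2/K+\theta^2/(2K)$, while $\|\theta v'_j-\theta v'_i\|^2\le4K^2\theta^2$. For $k=l$ and $i<j$, it is at least $\|\theta v_j'-\theta v_i'\|^2/(4K^3)$. So $(C_3)$, without its $\theta^2$ term, holds with a larger constant. The length is at least $R(\theta R)^{2a}/K^2$. □

**Theorem 4.4.** *For every $n\ge3$, the operator $T(x)=x+e_n$, which corresponds to projecting the point $-e_n$, is $\alpha_n$-slow.*

**Proof.** By Proposition 4.2, it suffices to show that the zero matrix realizes $\alpha_n$ in $\mathbb R^{n-2}$.

In $\mathbb R$, take $\Lambda=1$ and $v_k=\tau_k=k/\sqrt R$ for $1\le k\le\sqrt R$. This realizes $\alpha_3=1/4$.

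In $\mathbb R^2$, choose an integer $s$ with $2^s\le\sqrt R<2^{s+1}$. Enumerate the grid $\{0,\dots,2^s-1\}^2$ as $j_1,j_2,\dots$ along the Hilbert curve [14]. For each $i\le s$, the successive groups of $4^i$ points fill adjacent squares of side $2^i$. Hence $\|j_l-j_k\|^2\le20|l-k|$. With
$$v_k=2^{-s}j_k,\qquad\tau_k=4^{-s}k,\qquad\Lambda=I,$$
we obtain an $(R,R^{-1/2})$-chain of length at least $R/4$, with an absolute constant $K$. In particular, $\alpha_4=1/2$ is realized.

Since $\alpha_{n+2}=\frac12+\frac12\alpha_n$, Lemma 4.3 with $t=1/2$ completes the proof by induction. □

### 4.3 Operators that are not subdifferentials

Identify $\mathbb R^{2M}$ with $\mathbb C^M$, and let $S$ be multiplication by $\mathrm i$. Write $[v,v']=\langle Sv,v'\rangle$, so that $[e^{\mathrm is},e^{\mathrm it}]=\sin(t-s)$ in $\mathbb C$. We use this term to satisfy $(C_3)$ along curves of unbounded quadratic variation.

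**Lemma 4.5.** *Let $b>1$ and $0<\gamma<1$ satisfy $\rho:=b^{-\gamma/2}\le1/16$, and let $\omega_1,\dots,\omega_M\in[\frac12,b]$. Put $\psi(x)=\sin x-8\rho\min\{x,2\}$. Suppose that, for some $c>0$,*
$$\sum_{j\ge0}\rho^{2j}\sum_{m=1}^M\psi(b^j\omega_m\Delta)\ge c\Delta^\gamma\quad\forall\Delta\in(0,1/b].\tag{4.6}$$

(a) *If $M=1$, then for some $K$ and every $R\ge1$ there is an $(R,R^{-\gamma/2})$-chain for $(S,K)$ of length at least $R/K$.*

(b) *If $\gamma M>1$, then $S$ realizes $1/(2\gamma)$ in $\mathbb R^{2M}$.*

**Proof.** Let $\zeta_{mj}$ be independent and uniformly distributed in the disc $|\zeta-1|\le\rho$. For $t\in[0,1/b]$ define
$$e_{mj}(t)=\zeta_{mj}\rho^j\exp(\mathrm ib^j\omega_mt),\qquad v(t)=\Big(\sum_{j\ge0}e_{mj}(t)\Big)_{m=1}^M,$$
$$\tau(t)=-\sum_m\sum_{j<j'}[e_{mj}(t),e_{mj'}(t)].$$
These series converge absolutely, with bounds independent of $t$ and of the $\zeta_{mj}$.

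Let $s<t$, $\Delta=t-s$ and $x_{mj}=b^j\omega_m\Delta$. Bilinearity and antisymmetry give
$$\begin{aligned}\tau(t)-\tau(s)+[v(s),v(t)]={}&\sum_{m,j}|\zeta_{mj}|^2\rho^{2j}\sin x_{mj}\\&+\sum_m\sum_{j<j'}[e_{mj}(s)-e_{mj}(t),\,e_{mj'}(s)+e_{mj'}(t)].\end{aligned}$$
We have the estimates
$$\big||\zeta_{mj}|^2-1\big|\le3\rho,\qquad|e_{mj}(s)-e_{mj}(t)|\le\tfrac54\rho^j\min\{x_{mj},2\},\qquad\sum_{j'>j}|e_{mj'}|\le\tfrac53\rho^{j+1}.$$
So the right side above is at least the sum in (4.6). Summing the second estimate over $j$, and using $\rho<1<\rho b$, we also bound the increments of $v$. Thus
$$\tau(t)-\tau(s)+[v(s),v(t)]\ge c\Delta^\gamma,\qquad\|v(t)-v(s)\|^2\le C\Delta^\gamma.\tag{4.7}$$

It remains to separate the points. For each $m$, choose $j\ge0$ with $x_{mj}\in(1/b,1]$; then $b^j\le2/\Delta$. The coefficient of $\zeta_{mj}$ in the $m$-th coordinate of $v(t)-v(s)$ has modulus
$$2\rho^j\sin(x_{mj}/2)\ge c\Delta^{\gamma/2}.$$
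Conditioning on the other variables, and using the independence of the coordinates, we obtain
$$\mathbb P\big(\|v(t)-v(s)\|^2<1/R\big)\le C(R\Delta^\gamma)^{-M}.$$

Consider the times $t_k=k/(bN)$, $1\le k\le N$. The expected number of pairs whose points are at squared distance less than $1/R$ is at most
$$CN\Big(\frac{N^\gamma}R\Big)^M\sum_{l=1}^Nl^{-\gamma M}.$$
This is at most $CN^2/R$ in case (a), and at most $CN(N^\gamma/R)^M$ in case (b). Take $N=\lfloor c_1R\rfloor$ or $N=\lfloor c_1R^{1/\gamma}\rfloor$, respectively, with $c_1$ small. The expectation is then at most $N/2$.

Fix an outcome with at most $N/2$ such pairs, and delete one point from each pair. With $\Lambda=I$, the remaining points satisfy $(C_1)$ and $(C_2)$. Condition $(C_3)$ follows from (4.7), since $\Delta\ge1/(bN)$. If $N=0$, a chain with one point suffices. □

**Theorem 4.6.** (a) *For every $n\ge5$, some strongly monotone affine operator on $\mathbb R^n$ is $(\alpha_n+\alpha_{n-2}/34)$-slow.*

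(b) *There is an absolute constant $c>0$ such that, for all large $n$, some strongly monotone affine operator on $\mathbb R^n$ is $a$-slow with $a\ge c\,n^{1/3}/\log n$.*

**Proof.** (a) Take $M=1$, $\omega_1=1$, $b=2^{17}$ and $\gamma=16/17$. Then $8\rho=1/32$ and $\rho^2b=2$. We have
$$\psi(x)\ge\tfrac45x\ \text{ on }[0,1],\qquad\psi(x)\ge\max\{-\tfrac25x,-2\}\ \text{ on }[0,\infty).$$
Given $\Delta\le1/b$, let $J\ge2$ be the least integer with $b^J\Delta>1$. We split the sum in (4.6) into three parts.

- The terms with $j<J$ contribute at least $\frac45(2^J-1)\Delta\ge\frac352^J\Delta$.
- The term $j=J$ contributes at least $-\frac252^J\Delta$.
- The other terms contribute at least $-4\rho^{2J+2}\ge-\frac1{10}2^J\Delta$.

Since $2^J=b^{J(1-\gamma)}\ge\Delta^{\gamma-1}$, condition (4.6) holds with $c=1/10$.

Now combine Lemma 4.5(a), through Lemma 4.3 with $t=8/17$, with the chains in $\mathbb R^{n-4}$ from the proof of Theorem 4.4. The exponent realized in $\mathbb R^{n-2}$ is
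$$\tfrac12+\tfrac9{17}\alpha_{n-2}=\alpha_n+\tfrac1{34}\alpha_{n-2}.$$
Proposition 4.2 gives the operator.

(b) Let $b$ be large, $L=\log(2b)$ and $M=\lceil400L^3\rceil$. Draw $\omega_1,\dots,\omega_M$ independently with density $1/(L\omega)$ on $[\frac12,b]$. The sine integral $\operatorname{Si}(u)=\int_0^u\frac{\sin t}t\,dt$ satisfies $\operatorname{Si}(u)\le u$ for $u\ge0$, and $\operatorname{Si}(u)\ge0.9$ for $u\ge1$. Hence
$$\mathbb E\sin(\omega_mx)=\frac{\operatorname{Si}(bx)-\operatorname{Si}(x/2)}L\ge\frac2{5L}\quad\forall x\in[1/b,1].$$

By Hoeffding's inequality [7], at any fixed $x$ the average $M^{-1}\sum_m\sin(\omega_mx)$ falls more than $1/(10L)$ below its mean with probability at most
$$\exp\big(-M/(200L^2)\big)\le1/(4b^2).$$
This average is $b$-Lipschitz in $x$. A union bound over a grid of mesh $1/(10bL)$ therefore yields frequencies with
$$\sum_{m=1}^M\sin(\omega_mx)\ge\frac M{5L}\quad\forall x\in[1/b,1].\tag{4.8}$$

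Put $\rho=1/(200L)$, so that $\gamma=2\log(200L)/\log b$. For large $b$ we have $\gamma<1<\gamma M$. Given $\Delta\le1/b$, choose $J$ with $b^J\Delta\in(1/b,1]$, and split the sum in (4.6) as before.

- The terms with $j<J$ are nonnegative, because their arguments are at most $1$.
- By (4.8), the term $j=J$ is at least $\rho^{2J}M\big(\frac1{5L}-16\rho\big)=\frac{3M}{25L}\rho^{2J}$.
- The other terms contribute at least $-4M\rho^{2J+2}\ge-\frac M{25L}\rho^{2J}$.

As $\rho^{2J}\ge\Delta^\gamma$, condition (4.6) holds. By Lemma 4.5(b), the exponent
$$\frac1{2\gamma}=\frac{\log b}{4\log(200L)}$$
is realized in $\mathbb R^{2M}$. Adding zero coordinates, it is realized in every higher dimension. Given a large $n$, choose $L=n^{1/3}/10$, so that $2M\le n-2$, and apply Proposition 4.2. □

## 5 Concluding remarks

Under $(H_1)$ and $(H_2)$, Theorems 3.3 and 4.4 determine the worst-case exponent of (OAS) for optimization in every dimension $n\ge3$. They also determine it for variational inequalities when $n=3,4$. Theorem 4.6 shows that these are the only dimensions $n\ge3$ in which the two exponents agree. The optimization exponent stays below one, while that of variational inequalities is unbounded in $n$.

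We have not determined the latter exponent for $n\ge5$. It lies between $\alpha_n+\alpha_{n-2}/34$ and $(n-2)/4$, and its growth in $n$ is between the orders $n^{1/3}/\log n$ and $n$.

Our examples use nonsmooth constraints, which the scheme imposes exactly. They give no lower bound for uniformly smooth constraints, or for the variant with linearized constraints mentioned in [5].
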